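\documentclass[reqno,12pt,a4paper]{article}
\usepackage[height=23.5cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\HK}{\mathsf{H\kern-2pt K}}
\newcommand{\He}{\mathsf{He}}
\newcommand{\BE}{\mathrm{BE}}
\newcommand{\mm}{\mathfrak m}
\newcommand{\dd}{\mathrm d}
\newcommand{\sfd}{\mathsf d}
\newcommand{\sfT}{\mathsf T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
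\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\PART}[1]{\section*{\Large #1}\addcontentsline{toc}{part}{#1}}

\title{Reaction-diffusion systems on closed manifolds\\
and the Hellinger-Kantorovich distance:\\
Lipschitz stability and a characterization of contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stability of reaction-diffusion systems in the Hellinger-Kantorovich distance on a closed weighted Riemannian manifold. No gradient structure is assumed.

For every mass-action network, with arbitrary positive diffusion constants, we prove that nonnegative solutions with a common upper bound depend Lipschitz continuously on their initial data on bounded time intervals. The densities may vanish.

We then characterize the systems that contract the distance with a given rate $\lambda\in\R$, among all smooth parabolic cross-diffusion systems having integrable diffusivity and no source at the vacuum. The diffusion must decouple, each reaction term must depend on one species only, and an explicit Bakry-\'Emery inequality must hold at each density level. In particular, the heat flow is nonexpansive exactly when the weighted Ricci curvature is at least $-4$, and each curvature-dimension condition $\mathrm{CD}(K,N)$ with $K<-4$ and $N\in[1,\infty]$ is equivalent to the nonexpansiveness of one scalar equation.
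\end{abstract}

{\small\tableofcontents}

\section{Introduction}

This paper has two goals. Part I shows that the Hellinger-Kantorovich distance $\HK$ of Liero, Mielke and Savar\'e \cite{LMS18} is a stability metric for chemical kinetics with diffusion: bounded solutions of any mass-action system are Lipschitz functions of their initial data. Part II determines the reaction-diffusion systems for which the Lipschitz constant at time $t$ can be taken to be $e^{-\lambda t}$. Throughout, $X$ is a closed connected Riemannian manifold of dimension $d$, with a smooth measure $\mm=e^{-V}\mathrm{vol}$ and weighted Laplacian $L=\dive\nabla$.

\paragraph{From gradient flows to general systems.}
The distance $\HK$, found independently in \cite{KMV16,CPSV18}, combines the transport of mass with its creation and annihilation. According to \cite[App.~A]{LMS18}, the problem behind its construction was to understand reaction-diffusion systems geometrically. We consider systems
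\begin{equation}\label{eq:RD}
 \partial_tu_i=\dive\Big(\sum_{l=1}^nA_{il}(u)\nabla u_l\Big)+R_i(u),\qquad i=1,\dots,n,
\end{equation}
and we compare vectors of measures by $\HK^2(\mu,\nu):=\sum_i\HK^2(\mu_i,\nu_i)$.

Stability in $\HK$ is known in two situations. For linear Markov evolutions it follows from gradient estimates \cite[Sect.~8.7]{LMS18}, \cite{LS21,BE21}. For the scalar gradient flows
\begin{equation}\label{eq:GF}
 \partial_tu=\dive\big(u\nabla E'(u)\big)-4uE'(u)
\end{equation}
it follows from geodesic convexity of the energy \cite{LMS23,LM26,Las26}. In \eqref{eq:GF} the diffusion determines the reaction up to a linear term, so that the usual models of chemistry and population dynamics are left out.

The reaction $\mathrm A+\mathrm B\to\mathrm C$ shows what has to be overcome. A displacement of $\mathrm A$ changes the rate at which $\mathrm C$ is produced, and where $\mathrm C$ is absent $\HK$ charges the \emph{square root} of the new mass. Parabolic smoothing alone bounds the resulting cost by the divergent integral $\int_0^t\dd s/s$. We remove the divergence by comparing each term of the Duhamel series with the mass produced by the same term.

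\paragraph{From Lipschitz stability to contraction.}
For the Kantorovich-Wasserstein distance, contraction of the heat flow encodes a lower Ricci bound \cite{RS05}, and contraction of a nonlinear diffusion encodes McCann's condition \cite{McC97,OW05,BC14}. We obtain the corresponding statement for \eqref{eq:RD} and $\HK$. For a scalar equation $\partial_tu=LP(u)+R(u)$ with $P(0)=R(0)=0$ it reads as follows. Put
\begin{equation}\label{eq:scalar}
\begin{gathered}
 b:=sR'-R-4(sP'-P),\qquad c:=2R-4sR'-4\lambda s,\\
 K(s):=-4+\frac{\lambda s+R/2}{P},\qquad
 \vartheta(s):=\frac1P\Big(\frac{b^2}{4c}-(sP'-P)\Big),
\end{gathered}
\end{equation}
where $b^2/4c$ means $0$ if $b=c=0$, and $+\infty$ if $c<0$ or $c=0\ne b$. Then $\HK$ is contracted with rate $\lambda$ if and only if, for every $s>0$, the number $\vartheta(s)$ is finite and $X$ satisfies the Bakry-\'Emery inequality with curvature $K(s)$ and inverse dimension $\vartheta(s)$.

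\medskip
Our main results are the following.
\begin{enumerate}[(i)]
\item Any two nonnegative bounded solutions of a mass-action system with constant diffusivities satisfy
\[
 \HK(u(t),v(t))+\sqrt t\,\He(u(t),v(t))\le C\,\HK(u(0),v(0)),\qquad 0<t\le T,
\]
where $\He$ is the Hellinger distance. The constant depends on the solutions only through their upper bound (Corollary \ref{cor:MA}). For the globally Lipschitz kinetics satisfying \eqref{eq:H}, the estimate holds for all measures (Theorem \ref{thm:lip}).
\item Under the assumption \eqref{eq:vac} at the vacuum, we give a necessary and sufficient condition for a parabolic system \eqref{eq:RD} to contract $\HK$ with rate $\lambda$. When it holds, the system generates a semigroup on measures (Theorem \ref{thm:main}).
\item The heat flow is nonexpansive if and only if $\Ric+\nabla^2V\ge-4$. For $K<-4$ and $N\in[1,\infty]$, the condition $\mathrm{CD}(K,N)$ is equivalent to the nonexpansiveness of one equation $\partial_tu=Lu^m-\kappa u^m$ (Section \ref{sec:ex}).
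\item For constant diffusivities, a nonzero mixed derivative $\partial_j\partial_lR_i$, $j\ne l$, forces a Lipschitz constant of at least $1+c\sqrt t$ for small $t$ (Theorem \ref{thm:sqrt}). This order is exact under \eqref{eq:H} when the growth rates $R_i/u_i$ are bounded. No such system is an $\mathrm{EVI}_\lambda$ gradient flow in $\HK$, for any energy and any $\lambda$.
\end{enumerate}
We do not treat boundaries, nonsmooth spaces, or unbounded solutions of superlinear mass-action systems. The distances with nonlinear mobilities of \cite{LiM13} are also outside our scope.

\paragraph{Part I} begins with the heat kernel and the Riemannian description of $\HK$ in Section \ref{sec:prel}. Section \ref{sec:lip} proves (i).

\paragraph{Part II} states the characterization and works out examples in Section \ref{sec:main}. Necessity and (iv) are proved in Section \ref{sec:nec}, and sufficiency in Section \ref{sec:suf}.

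\paragraph{Related work.}
The method of proving contraction by differentiating the metric tensor along the flow is due to Otto and Westdickenberg \cite{OW05}; see also \cite{DS08,AMS19}. Liero and Mielke \cite{LiM13} applied it to the geodesic convexity of reaction-diffusion gradient systems. Zinsl and Matthes \cite{ZM15} met a related decoupling phenomenon for geodesic convexity in systems without reaction. The $\HK$-convex internal energies on Euclidean domains were characterized in \cite{LMS23}, and flows solving the evolution variational inequality (EVI) were constructed in \cite{LM26,Las26}; see also \cite{Spl26}. For the heat flow, \cite{LMS18} assumes nonnegative curvature, in the wider class of RCD spaces. The sufficiency of the bound $-4$ can also be obtained from \cite[Thm.~3.4]{BE21} by semigroup interpolation. The Wasserstein descriptions of $\mathrm{CD}(K,N)$, $K\neq0$, in \cite{EKS15,AMS19} involve two different times or a weighted action, whereas (iii) involves neither.

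\bigskip
\centerline{\large\bfseries Main notation}
\smallskip
\noindent\begin{tabular}{@{}ll}
$\cM(X)$, $\cU$ & finite nonnegative measures; smooth maps $X\to(0,\infty)^n$\\
$H_t$, $h_t$ & heat semigroup of $L$ and its kernel with respect to $\mm$\\
$\Lambda(f)$ & $|\nabla f|^2+4f^2$\\
$\BE(K;\vartheta)$ & Bakry-\'Emery inequality with inverse dimension $\vartheta$, \eqref{eq:BE}\\
$\cQ(u,\xi)$, $\K_u$ & dual metric tensor and Onsager operator, \eqref{eq:Q}\\
$\|w\|_u$, $|w|_u$ & tangent norms of $\HK$ and $\He$, \eqref{eq:norms}\\
$\cV(u)$, $\cL_u$ & right-hand side of \eqref{eq:RD} and its linearization\\
$\cB(u,\xi)$ & dissipation of the metric tensor, \eqref{eq:B}
\end{tabular}

\PART{Part I. Lipschitz stability}

\section{Preliminaries}\label{sec:prel}

Integrals with no indicated measure are taken over $X$ with respect to $\mm$. We identify a density $u$ with the measure $u\,\mm$. Inequalities between vectors are meant componentwise.

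\subsection{Curvature and the heat kernel}

The operator $-\dive$ is the adjoint of $\nabla$ in $L^2(\mm)$, and
\[
 \Gamma_2(f):=\tfrac12L|\nabla f|^2-\nabla f\cdot\nabla Lf=|\nabla^2f|^2+(\Ric+\nabla^2V)(\nabla f,\nabla f).
\]
For $K,\vartheta\in\R$ we say that $\BE(K;\vartheta)$ holds if
\begin{equation}\label{eq:BE}
 \Gamma_2(f)\ge K|\nabla f|^2+\vartheta\,(Lf)^2\qquad\text{for every }f\in C^\infty(X).
\end{equation}
For $\vartheta=1/N$ this is the condition $\mathrm{CD}(K,N)$, but we also allow $\vartheta<0$. The gradient and the Hessian of $f$ at a point can be prescribed independently. Hence \eqref{eq:BE} implies $\vartheta\le1/d$, and for $V=0$ it is equivalent to $\Ric\ge K$ together with $\vartheta\le1/d$.

Fix $\varkappa\ge0$ with $\Ric+\nabla^2V\ge-\varkappa$. We use three classical estimates, valid for all $t>0$:
\begin{gather}
 \Lambda(H_tf)\le e^{2\varkappa t}H_t\Lambda(f),\label{eq:grad}\\
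 t\,|\nabla\log H_tf|^2\le(1+2\varkappa t)\log(F/H_tf)\qquad\text{if }0<f\le F,\label{eq:Ham}\\
 c_0^{-1}(t\wedge1)^{-d/2}e^{-c_0\sfd^2(x,y)/t}\le h_t(x,y)\le c_0(t\wedge1)^{-d/2}e^{-\sfd^2(x,y)/(c_0t)}.\label{eq:Gauss}
\end{gather}
The first combines the Bakry-\'Emery gradient bound with Jensen's inequality. The second is Hamilton's estimate \cite{Ham93}, which for weighted manifolds follows from the reverse local logarithmic Sobolev inequality \cite[Sect.~5.5]{BGL14}. For the third see \cite[Ch.~5]{SC02}.

\begin{lemma}[A common majorant]\label{le:kernel}
Given $\delta_1,\dots,\delta_n>0$, there are $a,C>0$ such that $g_s:=h_{as}$ satisfies
\begin{equation}\label{eq:kernel}
 h_{\delta_js}\le Cg_s,\qquad
 \Lambda(h_{\delta_js})^{1/2}\le Cs^{-1/2}\,h_{\delta_js}^{3/4}\,g_s^{1/4}\qquad\text{on }X\times X
\end{equation}
for every $j$ and $0<s\le1$. Here $\Lambda$ acts on the first variable.
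\end{lemma}
\begin{proof}
Let $t=\delta_js$, and choose $C_0$ independent of $s$ so that $F:=C_0s^{-d/2}\ge\sup h_{t/2}$. Then $\eta:=h_t/F\le1$. Applying \eqref{eq:Ham} at time $t/2$ to $h_{t/2}(\cdot,y)$ gives
\[
 \Lambda(h_t)^2\le Cs^{-2}h_t^4\big(1+\log(1/\eta)\big)^2\le Cs^{-2}h_t^3\,F\eta^{1/2}.
\]
If $a\ge2c_0^2\max_j\delta_j$, then \eqref{eq:Gauss} yields $h_t\le F\eta^{1/2}\le Cs^{-d/2}e^{-\sfd^2/(2c_0t)}\le Cg_s$.
\end{proof}

\subsection{The Hellinger-Kantorovich distance along smooth curves}

We need the following facts from \cite{LMS18}.
\begin{enumerate}[\rm HK.1]
\item The space $(\cM(X),\HK)$ is complete and geodesic, and $\HK$ induces weak convergence (Section 7.5 and Proposition 8.3).
\item The number $\frac12\HK^2(\mu_0,\mu_1)$ is the supremum of $\int\xi_1\,\dd\mu_1-\int\xi_0\,\dd\mu_0$ over all $\xi\in C^1([0,1];\Lip(X))$ with $\partial_\sigma\xi+\frac12|\mathrm D\xi|^2+2\xi^2\le0$, where $|\mathrm D\xi|$ is the metric slope (Theorem 8.12).
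\item For every geodesic $(\mu_\sigma)_{\sigma\in[0,1]}$ there is a probability measure $\pi$ on geodesics $[x_\sigma,r_\sigma]$ of a bounded part of the cone over $X$ such that $\int f\,\dd\mu_\sigma=\int f(x_\sigma)r_\sigma^2\,\dd\pi$ and $\int(\dot r_\sigma^2+r_\sigma^2|\dot x_\sigma|^2)\,\dd\pi=\HK^2(\mu_0,\mu_1)$ (Lemma 8.1 and Theorem 8.6).
\end{enumerate}
By HK.3 and the Cauchy-Schwarz inequality, for smooth $f$ the map $\sigma\mapsto\int f\,\dd\mu_\sigma$ is Lipschitz along a geodesic, and
\begin{equation}\label{eq:geo}
 \Big|\frac{\dd}{\dd\sigma}\int f\,\dd\mu_\sigma\Big|\le\HK(\mu_0,\mu_1)\Big(\int\Lambda(f)\,\dd\mu_\sigma\Big)^{1/2}\quad\text{for a.e.\ }\sigma.
\end{equation}

For $u\in\cU$ and smooth $\xi,w:X\to\R^n$ define
\begin{gather}
 \cQ(u,\xi):=\sum_i\int u_i\Lambda(\xi_i),\qquad(\K_u\xi)_i:=-\dive(u_i\nabla\xi_i)+4u_i\xi_i,\label{eq:Q}\\
 \|w\|_u^2:=\sup_\xi\Big(2\int w\cdot\xi-\cQ(u,\xi)\Big),\qquad|w|_u^2:=\frac14\sum_i\int\frac{w_i^2}{u_i}.\label{eq:norms}
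\end{gather}
We use the formula for $\cQ$ also when its first argument changes sign. The norm $\|\cdot\|_u$ is dual to $\cQ(u,\cdot)^{1/2}$, and $\|w\|_u\le|w|_u$. The supremum in \eqref{eq:norms} is unchanged if $\xi$ ranges over $H^1$. It is attained at the smooth function $\xi=\K_u^{-1}w$, where it equals $\cQ(u,\xi)$.

The Hellinger distance $\He(u,v):=\big(\sum_i\int(\sqrt{u_i}-\sqrt{v_i})^2\big)^{1/2}$ is at most $\int_0^1|\partial_\sigma u^\sigma|_{u^\sigma}\dd\sigma$ for every piecewise smooth curve in $\cU$ joining $u$ to $v$. For $\HK$ we have a more precise statement.

\begin{lemma}[Riemannian description of $\HK$]\label{le:riem}\mbox{}
\begin{enumerate}[(i)]
\item Along a smooth curve $(u^\sigma)_{\sigma\in[0,1]}$ in $\cU$, with $w^\sigma:=\partial_\sigma u^\sigma$,
\[
 \lim_{\sigma\downarrow0}\frac{\HK(u^\sigma,u^0)}\sigma=\|w^0\|_{u^0},\qquad\HK(u^0,u^1)\le\int_0^1\|w^\sigma\|_{u^\sigma}\,\dd\sigma.
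\]
\item For $u^0,u^1\in\cU$, the distance $\HK(u^0,u^1)$ is the infimum of the last integral over piecewise smooth curves in $\cU$ joining them.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If each $\xi_i$ is a subsolution as in HK.2, then
\[
 \frac{\dd}{\dd\sigma}\int\xi\cdot u^\sigma\le\int\xi\cdot w^\sigma-\frac12\cQ(u^\sigma,\xi)\le\frac12\|w^\sigma\|^2_{u^\sigma}.
\]
Rescaling the parameter gives $\HK^2(u^\alpha,u^\beta)\le(\beta-\alpha)\int_\alpha^\beta\|w^\sigma\|^2_{u^\sigma}\dd\sigma$. The integrand is continuous. We obtain the length bound by subdividing $[0,1]$, and also the upper bound for the limit.

Now apply \eqref{eq:geo} to geodesics from $u_i^0$ to $u_i^\sigma$. They converge uniformly to $u_i^0$ as $\sigma\downarrow0$, so for fixed smooth $\xi$
\[
 \int\xi\cdot(u^\sigma-u^0)\le\HK(u^\sigma,u^0)\big(\cQ(u^0,\xi)+o(1)\big)^{1/2}.
\]
Dividing by $\sigma$ gives the lower bound.

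(ii) Fix a small $\eta>0$. For each $i$, run a geodesic from $u^0_i$ to $u^1_i$ on $[\eta,1-\eta]$ and extend it by constants. Convolve in $\sigma$ with a smooth probability kernel supported in $(-\eta,\eta)$, and call the result $\nu_\sigma$. By Jensen's inequality, each component of $\nu_\sigma$ satisfies \eqref{eq:geo} with an additional factor $(1-2\eta)^{-1}$. The curve $v^\sigma:=H_\eta\nu_\sigma+\eta$ is smooth and lies in $\cU$. Testing with $H_\eta\xi$ and using \eqref{eq:grad}, we get
\[
 \|\partial_\sigma v^\sigma\|_{v^\sigma}\le e^{\varkappa\eta}(1-2\eta)^{-1}\HK(u^0,u^1).
\]
Its endpoints converge uniformly to $u^0$ and $u^1$ as $\eta\downarrow0$. Since $\|\cdot\|_u\le|\cdot|_u$, the segments joining them to $u^0$ and $u^1$ have vanishing length.
\end{proof}

\subsection{Smooth solutions and their linearization}\label{sec:smooth}

We always assume that $A$ and $R$ are smooth in $(0,\infty)^n$, and that \eqref{eq:RD} is \emph{parabolic}, meaning that the eigenvalues of $A(u)$ have positive real part. A \emph{positive solution} is a smooth solution $[0,T]\times X\to(0,\infty)^n$.

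We use two standard facts \cite{Ama93}, \cite[Ch.~8]{Lun95}, \cite[Ch.~15]{Tay11}. Each datum in $\cU$ has a unique maximal positive solution. If this exists on $[0,T]$, and the datum and the equation depend smoothly on a real parameter, then the solutions for nearby parameters exist on $[0,T]$ and are jointly smooth. In particular, the derivative $w$ of a smooth family of solutions of \eqref{eq:RD} solves $\partial_tw=\cL_uw$, and every smooth $w(0)$ occurs in this way.

If the diffusion term has the form $LP_i(u_i)$, a positive solution can be continued as long as its values stay in a compact subset of $(0,\infty)^n$. This follows by applying the De Giorgi-Nash and Schauder estimates to each equation separately \cite{LSU68}.

\section{Lipschitz estimates for semilinear systems}\label{sec:lip}

\subsection{The basic setting and the main estimate}

Let $\delta_i>0$, set $\sfT_t:=\mathrm{diag}(H_{\delta_it})$, and consider
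\begin{equation}\label{eq:SL}
 \partial_tu_i=\delta_iLu_i+R_i(u).
\end{equation}
We assume that there is a constant $G>0$ such that, in $(0,\infty)^n$,
\begin{equation}\label{eq:H}
 |\partial_jR_i(u)|\le G,\qquad\sum_ju_j|\partial_jR_i(u)|\le G\big(R_i(u)+Gu_i\big).
\end{equation}
Then $R$ has a Lipschitz extension to $[0,\infty)^n$ and $R_i\ge-Gu_i$, so positive solutions are global. A \emph{mild solution} with datum $\mu\in\cM(X)^n$ is a nonnegative $u$, bounded in $L^1$ on bounded time intervals, such that
\begin{equation}\label{eq:mild}
 u(t)=\sfT_t\mu+\int_0^t\sfT_{t-s}R(u(s))\,\dd s\qquad\text{for }t>0.
\end{equation}

\begin{theorem}[Stability and regularization]\label{thm:lip}
Assume \eqref{eq:H}. Every $\mu\in\cM(X)^n$ has a unique mild solution $S_t\mu$. There is $C=C(X,\mm,n,\delta,G)$ such that for all $\mu,\nu$ and $0<t\le1$
\begin{equation}\label{eq:lip}
 \HK(S_t\mu,S_t\nu)\le C\,\HK(\mu,\nu),\qquad\He(S_t\mu,S_t\nu)\le\frac C{\sqrt t}\,\HK(\mu,\nu).
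\end{equation}
If in addition $R_i(u)\le Gu_i$ for every $i$, the first inequality holds with constant $1+C\sqrt t$.
\end{theorem}

\begin{corollary}[Mass-action systems]\label{cor:MA}
Let $R(u)=\sum_r\kappa_r(\beta^r-\alpha^r)u^{\alpha^r}$ be a finite sum, with rates $\kappa_r>0$ and multi-indices $\alpha^r,\beta^r$. For all $M,T>0$ there is $C$ such that any two mild solutions $u,v$ of \eqref{eq:SL} on $[0,T]$ with values in $[0,M]^n$ satisfy
\[
 \HK(u(t),v(t))+\sqrt t\,\He(u(t),v(t))\le C\,\HK(u(0),v(0))\qquad\text{for }0<t\le T.
\]
\end{corollary}
\begin{proof}
Let $\chi$ be smooth, concave, nondecreasing and bounded on $[0,\infty)$, with $\chi(s)=s$ on $[0,M]$. Then $0\le s\chi'\le\chi\le s$. Replace each $u_j$ in $R$ by $\chi(u_j)$. This does not affect the two solutions, and the new $R$ has bounded derivatives.

Write $R_i=R_i^+-R_i^-$, collecting the terms with positive and with negative coefficients. A negative coefficient requires $\alpha_i^r\ge1$, so $R_i^-\le C_1u_i$. With $D:=\max_r|\alpha^r|$ we obtain
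\[
 \sum_ju_j|\partial_jR_i|\le D(R_i^++R_i^-)\le D(R_i+2C_1u_i).
\]
Thus \eqref{eq:H} holds, and it remains to iterate \eqref{eq:lip} over time intervals of length at most one.
\end{proof}

\subsection{The linearized equation}

The following elementary inequality is what removes the logarithmic divergence.

\begin{lemma}\label{le:bath}
If $\psi:(0,t)\to[0,M]$ is measurable, then
\[
 \int_0^ts^{-1/2}\psi(s)^{3/4}M^{1/4}\,\dd s\le3\Big(M\int_0^t\psi(s)\,\dd s\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
By homogeneity we take $M=1$. Extend $\psi$ by zero and assume $I:=\int_0^t\psi\,\dd s>0$. The interval $(0,I)$ contributes at most $2\sqrt I$. By H\"older's inequality, the rest contributes at most $I^{3/4}(\int_I^\infty s^{-2}\dd s)^{1/4}=\sqrt I$.
\end{proof}

\begin{proposition}\label{prop:lin}
Assume \eqref{eq:H}. Let $u$ be a positive solution and $w$ a smooth solution of $\partial_tw=\cL_uw$, with initial values $u^0,w^0$. For $0<t\le1$,
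\[
 \|w(t)\|_{u(t)}\le C\|w^0\|_{u^0},\qquad|w(t)|_{u(t)}\le Ct^{-1/2}\|w^0\|_{u^0},
\]
with $C=C(X,\mm,n,\delta,G)$. If $R_i\le Gu_i$ for every $i$, the first constant can be replaced by $1+C\sqrt t$.
\end{proposition}
\begin{proof}
Fix $t\le1$. Put $B_{ij}:=|\partial_jR_i(u)|\le G$, and introduce the positive operator
\[
 (\cD f)(r):=\int_0^r\sfT_{r-s}\big(B(s)f(s)\big)\,\dd s.
\]
Iterating Duhamel's formula for $w$ gives, componentwise and pointwise in $X$,
\begin{equation}\label{eq:dyson}
 |w(t)-\sfT_tw^0|\le\sum_{k\ge1}W^k,\qquad W^k:=\big(\cD^k|\sfT_\cdot w^0|\big)(t).
\end{equation}

\noindent\textbf{Step 1:} \emph{the solution dominates its own Duhamel iterates.}
Let $\varrho:=R(u)+Gu\ge0$. For $0\le s\le r\le t$,
\[
 u(r)=e^{-G(r-s)}\sfT_{r-s}u(s)+\int_s^re^{-G(r-\tau)}\sfT_{r-\tau}\varrho(\tau)\,\dd\tau.
\]
Both terms are nonnegative, and $Bu\le G\varrho$ by \eqref{eq:H}. Hence
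\begin{equation}\label{eq:dom}
 \sfT_{r-s}u(s)\le e^{G(r-s)}u(r),\qquad\cD u\le\theta u\quad\text{on }[0,t],
\end{equation}
with $\theta=Ge^G$. If $R_i\le Gu_i$, then $Bu\le2G^2u$, and the first inequality in \eqref{eq:dom} allows us to take $\theta=2G^2e^Gt$. In both cases
\begin{equation}\label{eq:iter}
 \big(\cD^k\sfT_\cdot u^0\big)(t)\le e^G\theta^ku(t).
\end{equation}

\noindent\textbf{Step 2:} \emph{the term without reactions.}
By \eqref{eq:grad} and \eqref{eq:dom}, $\cQ(u^0,\sfT_t\zeta)\le e^{2Ct}\cQ(u(t),\zeta)$ for every smooth $\zeta$. By duality,
\begin{equation}\label{eq:free1}
 \|\sfT_tw^0\|_{u(t)}\le e^{Ct}\|w^0\|_{u^0}.
\end{equation}
Write $w^0=\K_{u^0}\xi$, and set $f_j:=\Lambda(\xi_j)^{1/2}$ and $\mathsf e:=\sum_jf_j^2u_j^0$, so that $\int\mathsf e=\|w^0\|_{u^0}^2$. An integration by parts and Lemma \ref{le:kernel} give
\begin{equation}\label{eq:point}
 |H_{\delta_js}w_j^0|(z)\le Cs^{-1/2}\int h_{\delta_js}^{3/4}(x,z)\,g_s^{1/4}(x,z)\,f_j(x)u_j^0(x)\,\dd\mm(x).
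\end{equation}
Since $h_{\delta_js}\le Cg_s$, the Cauchy-Schwarz inequality yields $|H_{\delta_jt}w_j^0|^2\le Ct^{-1}(H_{\delta_jt}u_j^0)(H_{at}\mathsf e)$. Together with \eqref{eq:dom}, this shows
\begin{equation}\label{eq:free2}
 |\sfT_tw^0|_{u(t)}\le Ct^{-1/2}\|w^0\|_{u^0}.
\end{equation}

\noindent\textbf{Step 3:} \emph{the term with $k$ reactions.}
The operator $\cD^k$ has a nonnegative kernel:
\[
 (\cD^kf)_i(t,y)=\sum_j\int_0^t\!\!\int N^k_{ij}(t,y;s,z)f_j(s,z)\,\dd\mm(z)\,\dd s.
\]
The first bound in \eqref{eq:kernel} and the semigroup property of $g$ give, by induction,
\[
 N^k_{ij}(t,y;s,z)\le\frac{C_1^k(t-s)^{k-1}}{(k-1)!}\,g_{t-s}(z,y).
\]
Fix $k,i,j,x,y$, and put
\[
 \psi(s):=\int N^k_{ij}(t,y;s,z)h_{\delta_js}(x,z)\,\dd\mm(z),\qquad\Psi_{ij}(x,y):=\int_0^t\psi(s)\,\dd s.
\]
Both $\psi(s)$ and $\int N^k_{ij}(t,y;s,z)g_s(x,z)\,\dd\mm(z)$ are at most $M:=c_kg_t(x,y)$, where $c_k:=C_2^k/(k-1)!$. H\"older's inequality in $z$ and Lemma \ref{le:bath} therefore give
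\[
 \int_0^ts^{-1/2}\int N^k_{ij}\,h_{\delta_js}^{3/4}\,g_s^{1/4}\,\dd\mm(z)\,\dd s\le3\big(c_kg_t(x,y)\Psi_{ij}(x,y)\big)^{1/2}.
\]
We combine this with \eqref{eq:point} and apply the Cauchy-Schwarz inequality in $(j,x)$:
\[
 W^k_i(y)^2\le Cc_k\,(H_{at}\mathsf e)(y)\sum_j\int\Psi_{ij}(x,y)u_j^0(x)\,\dd\mm(x).
\]
The last sum equals $(\cD^k\sfT_\cdot u^0)_i(t,y)$, which by \eqref{eq:iter} is at most $e^G\theta^ku_i(t,y)$. Dividing by $u_i(t,y)$ and integrating, we get
\[
 |W^k|_{u(t)}\le C(c_k\theta^k)^{1/2}\|w^0\|_{u^0},
\]
with $C$ independent of $k$.

Because of the factorial in $c_k$, the sum over $k\geq1$ is at most $C\sqrt\theta\,\|w^0\|_{u^0}$. All assertions now follow from \eqref{eq:dyson}, \eqref{eq:free1}, \eqref{eq:free2} and $\|\cdot\|_u\le|\cdot|_u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Uniqueness follows from Gronwall's lemma in $L^1$. For two data in $\cU$, apply the flow to a piecewise smooth curve joining them. Proposition \ref{prop:lin} bounds the $\HK$-length and the Hellinger length of the image, and Lemma \ref{le:riem} gives the asserted estimates.

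Now let $\mu\in\cM(X)^n$, and take $u^{0,k}\in\cU$ converging weakly to $\mu$. For each $t>0$, the sequence $S_tu^{0,k}$ is Cauchy for $\He$, hence in $L^1$. The masses are bounded on bounded time intervals, so dominated convergence shows that the limit solves \eqref{eq:mild}. The estimates pass to the limit.
\end{proof}

\PART{Part II. The contraction problem}

\section{Contraction and the Bakry-\'Emery inequality}\label{sec:main}

\subsection{The main result}

We return to the general parabolic system \eqref{eq:RD}. At the vacuum we assume that
\begin{equation}\label{eq:vac}
 R\in C([0,\infty)^n;\R^n),\qquad R(0)=0,\qquad\int_0^1|A_{jj}(r,\dots,r)|\,\dd r<\infty\quad\text{for every }j.
\end{equation}

\begin{problem}[The contraction problem]
Given $\lambda\in\R$, decide whether \eqref{eq:RD} is \emph{$\lambda$-contractive}, that is, whether any two positive solutions satisfy
\begin{equation}\label{eq:contr}
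 \HK(u(t),v(t))\le e^{-\lambda t}\,\HK(u(0),v(0))
\end{equation}
on their common interval of existence. For $\lambda=0$ we say \emph{nonexpansive}.
\end{problem}

We call the system \emph{separated} if it has the form
\begin{equation}\label{eq:sep}
 \partial_tu_i=LP_i(u_i)+\sum_jR_{ij}(u_j),
\end{equation}
where $P_i,R_{ij}\in C([0,\infty))\cap C^\infty((0,\infty))$ vanish at $0$ and $P_i'>0$. For such a system and $s>0$, $a\in\R$, $z\in\R^n$, we define, with all functions evaluated at $s$,
\begin{align}
 q_j(s;a,z):={}&(sP_j'-P_j)(a^2-4az_j)-4\lambda sz_j^2\notag\\
 &+\sum_i\Big((sR_{ij}'-R_{ij})az_i+2R_{ij}z_i^2-4sR_{ij}'z_iz_j\Big),\label{eq:q}\\
 K_j(s):={}&-4+\frac1{P_j}\Big(\lambda s+\frac12\sum_iR_{ij}\Big),\qquad
 \vartheta_j(s):=-\frac1{P_j}\inf_{z\in\R^n}q_j(s;1,z).\label{eq:Kth}
\end{align}
For $n=1$ these are the functions in \eqref{eq:scalar}.

\begin{theorem}[Characterization of contraction]\label{thm:main}
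Let \eqref{eq:RD} be parabolic and satisfy \eqref{eq:vac}, and let $\lambda\in\R$. The system is $\lambda$-contractive if and only if the following three conditions hold.
\begin{enumerate}[\rm a)]
\item The system is separated.
\item $R_{ij}\ge0$ whenever $i\ne j$.
\item For every $j$ and $s>0$, we have $\vartheta_j(s)<\infty$ and $\BE(K_j(s);\vartheta_j(s))$ holds.
\end{enumerate}
In this case there is a semigroup on $\cM(X)^n$ with continuous trajectories, any two of which satisfy \eqref{eq:contr}. Every positive solution is part of a trajectory. Every trajectory starting from bounded densities is a distributional solution of \eqref{eq:sep}, bounded on bounded time intervals.
\end{theorem}

For $V=0$, condition c) says that $\Ric\ge K_j(s)$ and $\vartheta_j(s)\le1/d$.

\subsection{Examples}\label{sec:ex}

\begin{enumerate}[\rm E.1]
\item \textbf{The heat flow.} For $P(s)=s$ and $R=0$ we have $K=\lambda-4$. Moreover $\vartheta=0$ if $\lambda\le0$, and $\vartheta=\infty$ otherwise. So the heat flow is $\lambda$-contractive if and only if $\lambda\le0$ and $\Ric+\nabla^2V\ge\lambda-4$.

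\item \textbf{First-order networks.} Let $P_j=\delta_js$ and $R_{ij}=k_{ij}s$, where $k_{ij}\ge0$ for $i\ne j$ and $\sum_ik_{ij}=0$. For $\lambda=0$ we find $q_j=2s\sum_ik_{ij}(z_i-z_j)^2$, so $K_j=-4$ and $\vartheta_j=0$. The system is nonexpansive if and only if $\Ric+\nabla^2V\ge-4$, whatever the rates and diffusivities.

\item \textbf{Nonlinear diffusion without reaction.} If $R=0$ and $\lambda=0$, then $c=0$, which forces $sP'=P$. Thus only linear diffusion can be nonexpansive. For $P=s^m$ with $0<m\ne1$ and $\lambda<0$, the function $\vartheta(s)=(m-1)^2s^{m-1}/|\lambda|-(m-1)$ is unbounded above. These equations are therefore not $\lambda$-contractive for any $\lambda$.

\item \textbf{Nonlinear diffusion with absorption.} For $\partial_tu=Lu^m-\kappa u^m$ with $\kappa>0$, $m>1/2$ and $\lambda=0$, both functions are constant:
\begin{equation}\label{eq:power}
 K=-4-\frac\kappa2,\qquad\vartheta=\frac{(m-1)^2(\kappa+4)^2}{8\kappa(2m-1)}-(m-1).
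\end{equation}

\item \textbf{Gradient flows.} Take \eqref{eq:GF} with $E(s)=-s^p$, $0<p<1$, so that $P=(1-p)s^p$ and $R=4ps^p$. Let $\lambda=0$. Then $\vartheta=\infty$ for $p>1/2$, whereas $\vartheta=(1-p)/(2p)$ and $K\le-2$ for $p\le1/2$. On a flat torus the flow is nonexpansive exactly for $d/(d+2)\le p\le1/2$. This agrees with the range of geodesic convexity in \cite{LMS23}.

\item \textbf{Semilinear equations.} Let $V=0$ and $\partial_tu=\Delta u-uf(\log u)$, where $f$ is smooth and $sf(\log s)\to0$ as $s\downarrow0$. Condition c) becomes
\[
 d\,f'(\tau)^2\le8f(\tau)+16f'(\tau)-16\lambda,\qquad\Ric\ge\lambda-4-f(\tau)/2\qquad\text{for all }\tau\in\R.
\]
It holds for some $\lambda$ when $f$ and $f'$ are bounded. After a cut-off at large densities, this covers bounded positive solutions of the Fisher-KPP equation. If $\Ric\ge-4$ and $\beta>0$, the equation $\partial_tu=\Delta u-\beta u\log^2u$ is $\lambda$-contractive if and only if
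\[
 \beta<2/d\qquad\text{and}\qquad\lambda\le-4\beta/(2-d\beta).
\]
\end{enumerate}

\begin{corollary}[Curvature and dimension from one flow]
Let $K<-4$ and $N\in[1,\infty]$, and put $\kappa:=-2(K+4)$. There is $m\in(1/2,1]$, depending only on $K$ and $N$, such that a closed weighted manifold satisfies $\mathrm{CD}(K,N)$ if and only if $\partial_tu=Lu^m-\kappa u^m$ is nonexpansive for $\HK$.
\end{corollary}
\begin{proof}
In \eqref{eq:power}, $\vartheta$ is continuous in $m$, vanishes at $m=1$, and tends to $+\infty$ as $m\downarrow1/2$. Choose $m$ with $\vartheta=1/N$ and apply Theorem \ref{thm:main}.
\end{proof}

Any negative curvature bound can be brought into this range by rescaling the metric of $X$.

\section{Necessary conditions}\label{sec:nec}

\subsection{The evolution of the metric tensor}

If $u\in\cU$ and $w$ depend smoothly on time and $\xi=\K_u^{-1}w$, then
\begin{equation}\label{eq:envelope}
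 \frac{\dd}{\dd t}\frac12\|w\|_u^2=\int\xi\cdot\partial_tw-\frac12\cQ(\partial_tu,\xi).
\end{equation}
When $\partial_tu=\cV(u)$ and $\partial_tw=\cL_uw$, the right-hand side equals $-\cB(u,\xi)$, where
\begin{equation}\label{eq:B}
 \cB(u,\xi):=\frac12\cQ(\cV(u),\xi)+\sum_j\int(\cL_u^*\xi)_j\big(\nabla u_j\cdot\nabla\xi_j+u_jL\xi_j-4u_j\xi_j\big).
\end{equation}
With $\Omega^i_{lj}:=\partial_lA_{ij}-\partial_jA_{il}$, the adjoint of $\cL_u$ in $L^2(\mm)$ is
\begin{equation}\label{eq:adj}
 (\cL_u^*\xi)_j=\sum_i\Big(A_{ij}L\xi_i+\sum_l\Omega^i_{lj}\nabla u_l\cdot\nabla\xi_i+\partial_jR_i\,\xi_i\Big).
\end{equation}

\begin{lemma}\label{le:inf}
If \eqref{eq:RD} is $\lambda$-contractive, then
\begin{equation}\label{eq:inf}
 \cB(u,\xi)\ge\lambda\cQ(u,\xi)\qquad\text{for all }u\in\cU\text{ and smooth }\xi.
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq:contr} to the data $u$ and $u+\sigma\K_u\xi$, divide by $\sigma$, and let $\sigma\downarrow0$. Lemma \ref{le:riem}(i) gives $\|w(t)\|_{u(t)}\le e^{-\lambda t}\|w(0)\|_u$ for small $t$, where $w(0)=\K_u\xi$. Now differentiate at $t=0$ and use \eqref{eq:envelope}.
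\end{proof}

\begin{lemma}[A Bochner formula for separated systems]\label{le:boch}
For the system \eqref{eq:sep} we have $\cB(u,\xi)-\lambda\cQ(u,\xi)=\sum_j\int\mathsf b_j(u_j;\xi)$, where
\begin{equation}\label{eq:bj}
 \mathsf b_j(s;\xi):=P_j(s)\big(\Gamma_2(\xi_j)-K_j(s)|\nabla\xi_j|^2\big)+\frac12\sum_{i\ne j}R_{ij}(s)|\nabla\xi_i-\nabla\xi_j|^2+q_j(s;L\xi_j,\xi).
\end{equation}
Conditions {\rm b)} and {\rm c)} hold if and only if $\mathsf b_j(s;\xi)\ge0$ on $X$ for all $j$, $s>0$ and smooth $\xi$.
\end{lemma}
\begin{proof}
We integrate by parts in \eqref{eq:B} until no derivative falls on $u$. Dropping the index $j$, the terms containing $P_j$ are
\begin{align*}
 &\int P\big(\tfrac12L|\nabla\xi|^2+4\xi L\xi+4|\nabla\xi|^2\big)-P\big(\nabla L\xi\cdot\nabla\xi+(L\xi)^2\big)+uP'\big((L\xi)^2-4\xi L\xi\big)\\
 &\qquad=\int P\big(\Gamma_2(\xi)+4|\nabla\xi|^2\big)+(uP'-P)\big((L\xi)^2-4\xi L\xi\big).
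\end{align*}
The terms containing $R_{ij}$ are
\[
 \int R_{ij}\big(\tfrac12|\nabla\xi_i|^2+2\xi_i^2-\nabla\xi_i\cdot\nabla\xi_j-\xi_iL\xi_j\big)+u_jR_{ij}'\,\xi_i(L\xi_j-4\xi_j).
\]
Completing the square in the gradients gives \eqref{eq:bj}.

If $\vartheta_j(s)<\infty$, homogeneity and continuity give $\inf_zq_j(s;a,z)=-P_j\vartheta_ja^2$ for every $a\in\R$. Hence b) and c) imply $\mathsf b_j\ge0$.

Conversely, at a given point the vector $\xi$ and the gradients $\nabla\xi_i$, $i\ne j$, can be chosen freely without changing the derivatives of $\xi_j$. Letting one such gradient tend to infinity gives b). Taking them all equal to $\nabla\xi_j$ and minimizing over the vector $\xi$ gives c).
\end{proof}

\subsection{Oscillating densities and separation}

\begin{proposition}[Rigidity]\label{prop:rigid}
If \eqref{eq:inf} holds, then $A$ is diagonal, $A_{jj}$ depends only on $u_j$, and $\partial_j\partial_lR_i=0$ for every $i$ and all $j\ne l$.
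\end{proposition}
\begin{proof}
Fix $\bar u\in(0,\infty)^n$, a point $x_0\in X$, a smooth function $\phi$ with $\nabla\phi(x_0)\ne0$, and a smooth $\xi$. Put $p_i:=\nabla\phi\cdot\nabla\xi_i$. The values of $\xi_i$, $p_i$ and $L\xi_i$ at $x_0$ can be prescribed arbitrarily. Let $\chi$ be a smooth cut-off supported near $x_0$, where $\nabla\phi\ne0$. If $F(x,\tau)$ is continuous and $2\pi$-periodic in $\tau$, the Riemann-Lebesgue lemma gives
\[
 \lim_{\omega\to\infty}\int_{\operatorname{supp}\chi}F(x,\omega\phi(x))\,\dd\mm=\int_{\operatorname{supp}\chi}\frac1{2\pi}\int_0^{2\pi}F(x,\tau)\,\dd\tau\,\dd\mm.
\]
In each step below we choose pairs $(u^\omega,\xi^\omega)$, depending on a small amplitude $\eta$, for which $\cQ(u^\omega,\xi^\omega)$ stays bounded and
\begin{equation}\label{eq:scheme}
 \lim_{\omega\to\infty}\omega^{-r}\cB(u^\omega,\xi^\omega)=\frac{\eta^2}2\int\chi^2\Sigma+O(\eta^3).
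\end{equation}
Here $r\in\{1,2\}$, and the continuous function $\Sigma$ does not depend on $\chi$ or $\eta$. If $\Sigma(x_0)<0$, the limit is negative for suitable $\chi$ and $\eta$. Thus \eqref{eq:inf} forces $\Sigma(x_0)\ge0$. We write $\mathbf e_j$ for the basis vectors of $\R^n$.

\smallskip\noindent\textbf{Step 1:} \emph{$A$ is a Jacobian matrix.}
For $j\ne l$ take $u^\omega=\bar u+\eta\chi\cos(\omega\phi)(\mathbf e_j\pm\mathbf e_l)$ and $\xi^\omega=\xi$. After one integration by parts, the first term of \eqref{eq:B} is $O(\omega)$. The only terms of order $\omega^2$ are those containing $\Omega$, which is antisymmetric in its lower indices. So \eqref{eq:scheme} holds with
\[
 r=2,\qquad\Sigma=\pm(p_j-p_l)\sum_i\Omega^i_{lj}(\bar u)p_i.
\]
Both signs are allowed and $p(x_0)$ is arbitrary, so $\Omega=0$. Hence $A_{il}=\partial_l\hat P_i$ for smooth functions $\hat P_i$ on $(0,\infty)^n$.

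\smallskip\noindent\textbf{Step 2:} \emph{the mixed derivatives vanish.}
The first term of \eqref{eq:B} now equals $\frac12\sum_i\int\big(\hat P_i(u)L\Lambda(\xi_i)+R_i(u)\Lambda(\xi_i)\big)$. For fixed $\xi$, and $u$ with values in a fixed compact set, it follows that
\[
 \cB(u,\xi)=\sum_j\int\partial_jZ(x,u)\,\nabla u_j\cdot\nabla\xi_j+O(1),\qquad Z(x,u):=\sum_i\big(\hat P_i(u)L\xi_i(x)+R_i(u)\xi_i(x)\big).
\]
For $j\ne l$ take $\xi^\omega=\xi$ and
\begin{equation}\label{eq:loop}
 u^\omega=\bar u+\eta\chi\big(\sin(\omega\phi)\,\mathbf e_j\pm\cos(\omega\phi)\,\mathbf e_l\big).
\end{equation}
Expanding $\partial_jZ$ and $\partial_lZ$ to first order at $\bar u$ gives \eqref{eq:scheme} with
\[
 r=1,\qquad\Sigma=\pm(p_j-p_l)\,\partial_j\partial_lZ(\cdot,\bar u).
\]
Therefore $\partial_j\partial_l\hat P_i=\partial_j\partial_lR_i=0$, and we can write $\hat P_i=\sum_jP_{ij}(u_j)$.

\smallskip\noindent\textbf{Step 3:} \emph{there is no cross-diffusion.}
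We can now remove all derivatives from $u$, as in Lemma \ref{le:boch}. The result is
\[
 \cB(u,\xi)=\sum_{i,j}\int P_{ij}(u_j)\,\nabla(\xi_i-\xi_j)\cdot\nabla L\xi_i+O(1),
\]
uniformly for $u$ with values in a compact set and $\xi$ bounded in $C^2$. For $i\ne j$ take
\[
 u^\omega=\bar u+\eta\chi\sin(\omega\phi)\,\mathbf e_j,\qquad\xi^\omega=\xi\pm\eta\omega^{-2}\chi\cos(\omega\phi)\,\mathbf e_i.
\]
Then $\nabla L\xi^\omega_i=\pm\omega\eta\chi|\nabla\phi|^2\sin(\omega\phi)\nabla\phi+O(1)$, and \eqref{eq:scheme} holds with
\[
 r=1,\qquad\Sigma=\pm|\nabla\phi|^2(p_i-p_j)P_{ij}'(\bar u_j).
\]
We conclude that $P_{ij}'=0$ for $i\neq j$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}]
By Lemma \ref{le:inf}, Proposition \ref{prop:rigid} and \eqref{eq:vac}, the system is separated, with $P_j(s)=\int_0^sA_{jj}(r,\dots,r)\,\dd r$ and $R_{ij}(s)=R_i(s\mathbf e_j)$. Lemma \ref{le:boch} then gives $\sum_l\int\mathsf b_l(u_l;\xi)\ge0$. No derivative of $u$ occurs here, so the inequality extends to measurable $u$ with values in a compact subset of $(0,\infty)^n$.

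Fix $j$, $s$ and a Borel set $Y\subset X$. Let $u_j=s$ on $Y$, and let all remaining values of all components equal $\eps$. Each $\mathsf b_l(\eps;\xi)$ is a linear combination, with fixed bounded coefficients, of $\eps$, $F(\eps)$ and $\eps F'(\eps)$, where $F$ runs through $P_l$ and the $R_{il}$. Average the inequality over $\eps\in[\eps_0,2\eps_0]$ with respect to $\dd\eps/\eps$. Since $F$ is continuous and $F(0)=0$, the averages of these three functions tend to zero with $\eps_0$. We are left with $\int_Y\mathsf b_j(s;\xi)\,\dd\mm\ge0$. As $Y$ is arbitrary, Lemma \ref{le:boch} gives b) and c).
\end{proof}

\subsection{The square-root law}

The densities \eqref{eq:loop} also measure how badly contraction fails.

\begin{theorem}[Reactions between different species]\label{thm:sqrt}
Consider \eqref{eq:SL} with any smooth $R$. Suppose that $\partial_j\partial_lR_i(\bar u)\ne0$ for some $\bar u\in(0,\infty)^n$, some $i$, and some $j\ne l$. For every neighborhood $O$ of $\bar u$ there is $c>0$ with the following property. For all sufficiently small $t>0$ there are positive solutions $u,v$ on $[0,t]$, with values in $O$, such that
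\[
 \HK(u(t),v(t))>(1+c\sqrt t)\,\HK(u(0),v(0)).
\]
\end{theorem}
\begin{proof}
The computation in Step 2 above provides $\xi$ and a family \eqref{eq:loop}, of arbitrarily small fixed amplitude, with $\cB(u^\omega,\xi)\le-c_1\omega$ for large $\omega$, where $c_1>0$. Let $u$ start from $u^\omega$, and let $w$ solve the linearized equation with datum $\K_{u^\omega}\xi$. By the maximum principle, $u$ stays in a compact box inside $O$ up to a time $t_0$ independent of $\omega$.

The functions $\partial_tu$ and $w$ solve the linearized equation, and $\partial_tw$ solves it with the source $D^2R(u)[\partial_tu,w]$. The maximum principle and Gronwall's lemma give, on $[0,t_0]$,
\[
 \|\partial_tu\|_\infty\le C\omega^2,\qquad\|w\|_\infty\le C\omega,\qquad\|\partial_tw\|_\infty\le C\omega^3.
\]
Put $F(t):=2\int w(t)\cdot\xi-\cQ(u(t),\xi)$. Then $F(t)\le\|w(t)\|^2_{u(t)}$, with equality at $t=0$, and $0<F(0)\le C$. Moreover
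\[
 F'=\sum_i\int\Big(2\delta_iw_iL\xi_i+2(DR(u)w)_i\xi_i-\delta_iu_iL\Lambda(\xi_i)-R_i(u)\Lambda(\xi_i)\Big).
\]
Hence $F'(0)=-2\cB(u^\omega,\xi)\ge2c_1\omega$ and $|F''|\le2C_1\omega^3$, so that
\[
 \|w(t)\|_{u(t)}^2\ge\|w(0)\|^2_{u(0)}+2c_1\omega t-C_1\omega^3t^2.
\]
For small $t$ choose $\omega^2=c_1/(C_1t)$. This gives $\|w(t)\|_{u(t)}\ge(1+2c\sqrt t)\|w(0)\|_{u(0)}$, with $c>0$ independent of $t$. By Lemma \ref{le:riem}(i), the solution $v$ starting from $u^\omega+\sigma w(0)$ has the required property for small $\sigma>0$.
\end{proof}

If also \eqref{eq:H} and $R_i\le Gu_i$ hold, Theorems \ref{thm:lip} and \ref{thm:sqrt} together give
\[
 c\sqrt t\le\Lip(S_t)-1\le C\sqrt t\qquad\text{for small }t>0.
\]
Solutions of an $\mathrm{EVI}_\lambda$ always satisfy \eqref{eq:contr} \cite{MS20}. The positive solutions of a system as in Theorem \ref{thm:sqrt} therefore cannot all be $\mathrm{EVI}_\lambda$ trajectories of a functional on $(\cM(X)^n,\HK)$.

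\section{Sufficiency and the flow of measures}\label{sec:suf}

In this section we assume a), b) and c). Under strong absorption a positive solution may reach the vacuum in finite time, so we cannot directly evolve a whole curve of data. We add a small source instead:
\begin{equation}\label{eq:eps}
 \partial_tu_i=LP_i(u_i)+\sum_jR_{ij}(u_j)+\eps^2,\qquad0<\eps\le1.
\end{equation}
We have imposed no growth assumption on the $R_{ij}$. The upper bound below comes from condition c) itself.

\begin{lemma}[Global existence]\label{le:global}
For every $u^0\in\cU$, the system \eqref{eq:eps} has a global positive solution $S^\eps_tu^0$. On $[0,T]$ it has an upper bound that depends only on the system, $T$ and $\|u^0\|_\infty$, and not on $\eps$.
\end{lemma}
\begin{proof}
By Section \ref{sec:smooth} it suffices to prove a priori bounds from both sides. Choose $\eta>0$ with $R_{ii}>-\eps^2$ on $[0,\eta]$ for every $i$. Condition b) and the minimum principle give $u_i\ge\min\{\eta,\min u_i^0\}$.

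For the upper bound, set
\[
 \bar R_{ij}(s):=\max_{[0,s]}R_{ij}\quad(i\ne j),\qquad\Phi_j:=R_{jj}+\sum_{i\ne j}\bar R_{ij}.
\]
These functions are locally Lipschitz in $(0,\infty)$. Let $s$ be a point where all of them are differentiable. If $\bar R_{ij}'(s)>0$, then $\bar R_{ij}$ and $R_{ij}$ agree to first order at $s$. Put $z_j=1$, and for $i\ne j$ put $z_i=1$ if $\bar R_{ij}'(s)>0$ and $z_i=0$ otherwise. Since $\vartheta_j(s)<\infty$, we have $q_j(s;0,z)\ge0$. Therefore
\[
 4s\Phi_j'=4s\sum_iz_iR_{ij}'\le2\sum_iz_iR_{ij}-4\lambda s\le2\Phi_j-4\lambda s.
\]
Thus $\Phi_j(s)/\sqrt s+2\lambda\sqrt s$ is nonincreasing. As $\Phi_j$ is bounded on $[0,1]$, we get $\Phi_j(s)\le C(1+s)$ for all $s\ge0$.

The locally Lipschitz functions $M_i(t):=\max_Xu_i(t)$ satisfy $M_i'\le R_{ii}(M_i)+\sum_{j\ne i}\bar R_{ij}(M_j)+1$ for almost every $t$. Summing over $i$ gives
\[
 \frac{\dd}{\dd t}\sum_iM_i\le\sum_j\Phi_j(M_j)+n\le C\Big(1+\sum_iM_i\Big),
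\]
and Gronwall's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]\mbox{}

\noindent\textbf{Step 1:} \emph{dependence on the datum and on the source.}
Let $(u^{0,\sigma})_{\sigma\in[0,1]}$ be a smooth curve in $\cU$, and let $\eps=(1-\sigma)\eps_0+\sigma\eps_1$ with $\eps_0,\eps_1\in(0,1]$. Put $u:=S_t^\eps u^{0,\sigma}$, $w:=\partial_\sigma u$ and $\xi:=\K_u^{-1}w$. By \eqref{eq:envelope} and Lemma \ref{le:boch},
\begin{align*}
 \frac{\dd}{\dd t}\frac12\|w\|_u^2&=-\cB(u,\xi)+\sum_i\int\Big(2\eps(\eps_1-\eps_0)\xi_i-\frac{\eps^2}2\Lambda(\xi_i)\Big)\\
 &\le-\lambda\|w\|_u^2+\frac n2\,\mm(X)(\eps_1-\eps_0)^2.
\end{align*}
We use this twice, first with $\eps_0=\eps_1$ and then with a constant curve of data. Lemma \ref{le:riem} gives, for $u^0,v^0\in\cU$ and $t\le T$,
\begin{equation}\label{eq:two}
 \HK(S_t^\eps u^0,S_t^\eps v^0)\le e^{-\lambda t}\HK(u^0,v^0),\qquad\HK(S_t^{\eps_0}u^0,S_t^{\eps_1}u^0)\le C_T|\eps_1-\eps_0|,
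\end{equation}
with $C_T$ independent of $u^0$.

\smallskip\noindent\textbf{Step 2:} \emph{the limit semigroup.}
The set $\cU$ is dense in the complete space $\cM(X)^n$. Hence each $S^\eps$ extends to a semigroup on $\cM(X)^n$ with continuous trajectories, and \eqref{eq:two} remains true. As $\eps\downarrow0$ these semigroups converge uniformly on $[0,T]\times\cM(X)^n$. The limit $S$ is a semigroup with continuous trajectories satisfying \eqref{eq:contr}.

If $u$ is a positive solution of \eqref{eq:sep} on $[0,T]$, continuous dependence on $\eps$ shows that $u(t)=S_tu(0)$. In particular, the system is $\lambda$-contractive.

\smallskip\noindent\textbf{Step 3:} \emph{bounded data.}
Let $u^0\in L^\infty(X;[0,\infty)^n)$. Choose uniformly bounded $u^{0,k}\in\cU$ converging to $u^0$ in $L^1$, and let $\eps_k\downarrow0$. By Lemma \ref{le:global}, the functions $u^k(t):=S_t^{\eps_k}u^{0,k}$ are uniformly bounded on $[0,T]\times X$. They converge weakly to $S_tu^0$ for each $t$, hence strongly in $L^2(0,T;H^{-1})$. Testing \eqref{eq:eps} with $P_i(u_i^k)$ shows that $P_i(u_i^k)$ is bounded in $L^2(0,T;H^1)$. Consequently
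\[
 \int_0^T\!\!\int(u_i^k-u_i^l)\big(P_i(u_i^k)-P_i(u_i^l)\big)\,\dd\mm\,\dd t\longrightarrow0\qquad\text{as }k,l\to\infty.
\]
Since $P_i$ is continuous and strictly increasing, $u^k$ converges in measure. We can therefore pass to the limit in the distributional form of \eqref{eq:eps}.
\end{proof}

\end{document}
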